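\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ls}{\hat\eta_{\rm LS}}
\newcommand{\svm}{\hat\eta_{\rm SVM}}

\title{Support Vectors of Gaussian Mixtures:\\ Exact Interpolation Thresholds for Arbitrary Covariance and Signal,\\ with Label Noise and Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavily overparameterized classifiers can be insensitive to the loss they are trained with. For linear models this is explained by an identity: the max-margin SVM may coincide with the min-norm interpolator. When exactly does it hold? For the Gaussian mixture $x=\pm\eta+q$, $q\sim\Nn(0,\Sigma)$, Wang and Thrampoulidis and several later works gave sufficient conditions. We compute the probability of the identity from $n$ samples, up to an error $O(n^{-1/4}\log^{5/4}n)$ that is uniform over all dimensions $p>n$, all covariances and all means. If $\kappa$ solves $\tr\Sigma(\Sigma+\kappa I)^{-1}=n$, the probability drops from one to zero when
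\[
2\log n\,\Big(\eta^T\Sigma(\Sigma+\kappa I)^{-2}\eta+\tfrac1n\tr\Sigma^2(\Sigma+\kappa I)^{-2}\Big)
\]
crosses $1$. Next, we find the exact threshold when a fraction $\gamma$ of the labels is flipped. For $\Sigma=I$, about $2\frac{1-\gamma}{\gamma}n\log n$ features then suffice at every signal strength, and this constant is optimal. Both results follow from a formula for mixtures of many clusters with arbitrary means, which also gives an exact threshold for the multiclass SVM.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Modern classifiers are usually trained until they fit every label. Many parameter vectors do so, and the training loss is expected to decide which one is found. For linear classifiers the two standard choices are well understood. Gradient descent on the logistic loss converges in direction to the hard-margin SVM \cite{soudry}. Started at zero on the square loss, it converges to the min-norm interpolator, also called the LS solution.

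Muthukumar et al.\ \cite{muthu} discovered that in high dimensions every sample can be a support vector, in which case the two solutions are equal. The closed form of the LS solution can then be used to study the SVM. For centered features, Hsu et al.\ \cite{hsu} weakened the sufficient conditions. Ardeshir et al.\ \cite{ardeshir} proved converses and located the transition at $p=2n\log n$ for isotropic Gaussian features.

Wang and Thrampoulidis \cite{wt} took up the question for the Gaussian mixture model (GMM), where the class means $\pm\eta$ enter the Gram matrix. Let $\lambda$ be the vector of eigenvalues of $\Sigma$ and let $\sigma^2=\eta^T\Sigma\eta$. Their Theorem~1 states that the two solutions agree with probability $1-C/n$ if
\begin{equation}\label{eq:wt}
\|\lambda\|_1>72\big(n\sqrt{\log n}\,\|\lambda\|_2+n^{3/2}\log n\,\|\lambda\|_\infty+1\big)
\quad\text{and}\quad
\|\lambda\|_1>Cn\sqrt{\log(2n)}\,\sigma .
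\end{equation}
They ask whether these conditions are tight. Later work weakened them \cite{cao,minsker} and gave sufficient conditions for more general noisy \cite{hashimoto} and multiclass \cite{wmt} mixtures. To our knowledge, no matching converse is known for a mixture with nonzero means. This leaves the following questions. \emph{Which function of the mean and the covariance decides whether the SVM interpolates? Is the transition sharp? Does label noise make interpolation harder or easier?}

\subsection{Contributions and novelty}
We answer these questions with no assumption on the spectrum or on the mean.

\smallskip\noindent\emph{(i) The probability of interpolation (Section~\ref{sec:link}).} Theorem~\ref{thm:main} gives a non-asymptotic formula for the probability that the SVM equals the LS solution. It yields the threshold with its constant, and a Poisson law for the number of non-support vectors at the transition.

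\smallskip\noindent\emph{(ii) Explicit necessary and sufficient conditions (Section~\ref{sec:link}).} Theorem~\ref{thm:explicit} restates the threshold through sums of eigenvalues. For flat spectra, the second condition in \eqref{eq:wt} is necessary up to its constant. For spiked spectra both conditions can fail by powers of $n$ while the SVM still interpolates.

\smallskip\noindent\emph{(iii) Label noise (Section~\ref{sec:noise}).} We find the exact threshold for the noisy GMM with general covariance. At high signal strength, label noise makes interpolation \emph{easier}.

\smallskip\noindent\emph{(iv) Many clusters and classes (Section~\ref{sec:general}).} Theorem~\ref{thm:general} treats a growing number of clusters with arbitrary means and sizes. It contains the formulas in (i) and (iii), and it determines the threshold of the multiclass SVM for orthogonal class means.

\smallskip
The earlier proofs for mixtures bound the entries of the dual vector one at a time. We instead identify the joint law of all entries up to a few scalars, using a rotational symmetry. We then estimate those scalars with a relative error that does not depend on $\Sigma$ or on the means. Section~\ref{sec:discussion} compares our results with earlier ones and lists the ideas that we borrow.

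\smallskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$, and $Q(t)$ for the probability that a standard normal exceeds $t$. The letter $C$ denotes absolute constants that may change from line to line. Limits are taken as $n\to\infty$, and all other parameters may depend on $n$. An event has a \emph{sharp threshold at $\tau_n=1$} if its probability tends to $1$ whenever $\limsup\tau_n<1$ and to $0$ whenever $\liminf\tau_n>1$.

\section{Learning Model}

\subsection{Data model}
Throughout, $p>n\ge2$ and $\Sigma\in\R^{p\times p}$ is positive definite. It has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. In the GMM, the pairs $(x_i,y_i)$ are independent, $y_i\in\{\pm1\}$, and $x_i\mid y_i\sim\Nn(y_i\eta,\Sigma)$. We put $\beta_j=v_j^T\eta$. Both classifiers depend on the data only through the signed features $z_i=y_ix_i$, so the following model covers all our settings.

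\begin{definition}[Clustered model]\label{def:cluster}
The set $[n]$ is partitioned into nonempty clusters $I_1,\dots,I_K$ of sizes $n_k=\pi_kn$. The vectors $z_i$ are independent, with $z_i\sim\Nn(\mu_k,\Sigma)$ for $i\in I_k$. Cluster $k$ has a target margin $\ell_k>0$.
\end{definition}

The GMM is the case $K=1$, $\mu_1=\eta$, $\ell_1=1$, whatever the class priors. Flipping a fixed set of labels gives $K=2$, $\mu_1=-\mu_2=\eta$ and $\ell_1=\ell_2=1$.

\subsection{Key summary quantities}
Since $p>n$, there is a unique $\kappa>0$ with $\sum_j\lambda_j/(\lambda_j+\kappa)=n$. Define
\begin{equation}\label{eq:R}
R=(\Sigma+\kappa I)^{-1},\qquad \Delta=\Sigma R,\qquad D=\tfrac1n\tr\Delta^2\in(0,1),\qquad \|a\|_*=\|\Sigma^{1/2}Ra\| .
\end{equation}
Note that $\|a\|_*^2\le a^TRa$. The mean vector enters through
\[
A=\eta^TR\eta=\sum_j\frac{\beta_j^2}{\lambda_j+\kappa},\qquad
B=\|\eta\|_*^2=\sum_j\frac{\lambda_j\beta_j^2}{(\lambda_j+\kappa)^2}.
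\]
For $\Sigma=I$ we have $R=(n/p)I$, and so
\begin{equation}\label{eq:iso}
D=n/p,\qquad A=n\|\eta\|^2/p,\qquad B=AD .
\end{equation}

\subsection{Training algorithm}
The SVM solution $\svm$ minimizes $\|w\|$ subject to $z_i^Tw\ge\ell_k$ for all $k$ and $i\in I_k$. The LS solution $\ls$ minimizes $\|w\|$ subject to the corresponding equalities. A sample is a \emph{support vector} if its constraint is active at $\svm$. We study the event
\[
\Ec=\{\svm=\ls\}=\{\text{every sample is a support vector}\}.
\]
Let $Z\in\R^{n\times p}$ have rows $z_i^T$, and let the columns of $E\in\R^{n\times K}$ be the indicators of the clusters. Almost surely $Z$ has rank $n$, so $\ls=Z^T\alpha$ for the unique vector $\alpha=(ZZ^T)^{-1}E\ell$. All SVM constraints are active at $\ls$. The KKT conditions therefore give the known criterion \cite{muthu,hsu}
\begin{equation}\label{eq:kkt}
\Ec=\{\alpha_i\ge0\text{ for all }i\in[n]\}.
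\end{equation}

\section{Exact link between SVM and linear interpolation}\label{sec:link}

Our main result replaces the conditions \eqref{eq:wt} by a formula that is valid for every GMM.

\begin{theorem}\label{thm:main}
Consider $n$ samples from the GMM with arbitrary $\Sigma$ and $\eta$, and let $T=\sqrt{(1-D)/(B+D)}$.
\begin{enumerate}
\item[(a)] We have
\[
\big|\Prob(\Ec)-e^{-nQ(T)}\big|\le Cn^{-1/4}\log^{5/4}n .
\]
In particular, $\Ec$ has a sharp threshold at $2(B+D)\log n=1$.
\item[(b)] If $T^2\ge5\log n$, then $\Prob(\Ec)\ge1-C/n$.
\item[(c)] If $nQ(T)\to\Lambda_0\in(0,\infty)$, then the number of samples that are not support vectors converges in law to a Poisson variable with mean $\Lambda_0$.
\end{enumerate}
\end{theorem}

The formula also describes the transition window. If $T^2=2\log n-\log\log n-\log(4\pi)+2x+o(1)$, then $nQ(T)\to e^{-x}$, and so $\Prob(\Ec)\to\exp(-e^{-x})$.

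The next theorem eliminates $\kappa$. Let $L_k=\sum_{j>k}\lambda_j$ and
\[
U=\min_{0\le k<n}\Bigg\{\frac kn+\sum_{j\le k}\frac{\beta_j^2}{\lambda_j}
+\frac{n\sum_{j>k}\lambda_j^2+n^2\sum_{j>k}\lambda_j\beta_j^2}{L_k^2}\Bigg\}.
\]

\begin{theorem}\label{thm:explicit}
Consider $n$ samples from the GMM.
\begin{enumerate}
\item[(a)] If $\limsup U\log n<1/2$, then $\Prob(\Ec)\to1$. If $\liminf U\log n>2$, then $\Prob(\Ec)\to0$. If $U\log n\le1/6$, then $\Prob(\Ec)\ge1-C/n$.
\item[(b)] If $n\lambda_1=o(\|\lambda\|_1)$, or if $\Sigma=I$, then $\Ec$ has a sharp threshold at
\[
\frac{2n\log n\,(\|\lambda\|_2^2+n\sigma^2)}{\|\lambda\|_1^2}=1 .
\]
\end{enumerate}
\end{theorem}

Taking $k=0$ in part (a) already recovers the sufficiency of \eqref{eq:wt}. For $\Sigma=I$, part (b) gives the critical dimension
\[
p=n\log n+n\sqrt{\log^2n+2\|\eta\|^2\log n}.
\]
Hence both isotropic conditions of \cite[Theorem 2]{wt}, namely $p\gtrsim n\log n$ and $p\gtrsim n\sqrt{\log n}\,\|\eta\|$, are necessary up to constants.

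For spiked spectra, $\sigma^2$ is the wrong measure of the signal: along a large eigenvalue, $\beta_j^2$ is \emph{divided} by $\lambda_j$. For example, let $p=n^3$, $\lambda_2=\dots=\lambda_p=1$ and $\eta=n^{3/2}v_1$. Then $\kappa\sim n^2$, $D=O(1/n)$ and $B=n^3\lambda_1/(\lambda_1+\kappa)^2$. With high probability the SVM interpolates for $\lambda_1=1$, does not for $\lambda_1=n^2$, and does again for $\lambda_1=n^4$. In the last case $\|\lambda\|_1\sim\lambda_1$ and $n\sigma/\|\lambda\|_1\sim\sqrt n$, so both conditions in \eqref{eq:wt} fail by powers of $n$.

\section{Noisy GMM: exact interpolation threshold}\label{sec:noise}

Suppose that $m$ labels are flipped, where $1\le m\le n/2$ and the flipped set is independent of the data. Put $\gamma=m/n$ and
\[
V_\gamma=\frac{(1-2\gamma)^2B+D\big(1+4\gamma(1-\gamma)A(A+2)\big)}{(1+2\gamma A)^2}.
\]
At $\gamma=0$ this reduces to $B+D$.

\begin{theorem}\label{thm:noise}
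Let $T_+=\sqrt{(1-D)/V_\gamma}$ and $T_-=T_+\frac{1+2(1-\gamma)A}{1+2\gamma A}$. For arbitrary $\Sigma$ and $\eta$,
\[
\Big|\Prob(\Ec)-e^{-(n-m)Q(T_+)-mQ(T_-)}\Big|\le C\big(n^{-1/4}\log^{5/4}n+m^{-1/2}\log^2n\big).
\]
If $m/\log^4n\to\infty$, then $\Ec$ has a sharp threshold at $2V_\gamma\log n=1$. The same threshold holds if each label is flipped independently with a fixed probability $\gamma\in(0,1/2)$.
\end{theorem}

\begin{corollary}\label{cor:noise}
In either of these two asymptotic settings, the following hold.
\begin{enumerate}
\item[(a)] For $\Sigma=I$, the event $\Ec$ has a sharp threshold at $2f(A)\,n\log n/p=1$, where $A=n\|\eta\|^2/p$ and
\[
f(A)=\frac{(1+A)\big(1+4\gamma(1-\gamma)A\big)}{(1+2\gamma A)^2}.
\]
The function $f$ is nondecreasing, with $f(0)=1$ and $f(\infty)=(1-\gamma)/\gamma$.
\item[(b)] For general $\Sigma$, if $\|\lambda\|_1\ge3\gamma^{-1}\lambda_1n\log n$, then $\Prob(\Ec)\to1$ for every choice of $\eta$.
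\end{enumerate}
\end{corollary}

Thus the requirement $p\gtrsim n\|\eta\|^2$ in \cite[Theorem 6]{wt} can be dropped. With clean labels, the critical dimension grows without bound with $\|\eta\|$. With noisy labels, it saturates at $2\frac{1-\gamma}{\gamma}n\log n$. Intuitively, the flipped samples stop the classifier from reaching the margin through the signal alone, so the clean samples keep a positive dual weight.

The effect of the signal need not be monotone. Fix $\gamma\in(0,1/2)$, take the spectrum of the example above with $\lambda_1=n^2$, and let $\eta$ be parallel to $v_1$. Then $V_\gamma\asymp A/(1+A)^2+O(1/n)$. So the SVM interpolates when $A\ll1/\log n$, does not when $A\asymp1$, and does again when $A\gg\log n$.

\section{Many clusters and classes}\label{sec:general}

We return to Definition~\ref{def:cluster}. For $c,c'\in\R^K$ write $\langle c,c'\rangle_\pi=\sum_k\pi_kc_kc_k'$ and $\mu(c)=\sum_k\pi_kc_k\mu_k$. Let $\Pi=\operatorname{diag}(\pi_k)$ and $\Gamma=(\mu_k^TR\mu_l)_{k,l}$. The matrix $I+\Gamma\Pi$ is similar to a positive definite matrix, so we may define
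\[
r=(I+\Gamma\Pi)^{-1}\ell,\qquad
\nu=\sqrt{\frac{\|\mu(r)\|_*^2+D\|r\|_\pi^2}{1-D}},\qquad
T_k=\frac{r_k}{\nu},\qquad
n_*=\min_k\,n_k\min\Big\{1,\frac{r_k^2}{\|r\|_\pi^2}\Big\}.
\]
The number $n_*$ is an effective size of the smallest cluster.

\begin{theorem}\label{thm:general}
In the clustered model with $n_*>0$,
\begin{equation}\label{eq:general}
\Big|\Prob(\Ec)-\exp\Big(-\sum_kn_kQ(T_k)\Big)\Big|
\le C\Big[\Big(\frac{K+\log n}{n}\Big)^{1/4}\log n+\Big(\frac{K+\log n}{n_*}\Big)^{1/2}\log^{3/2}n\Big].
\end{equation}
\end{theorem}

This covers unequal class means and classes made of several clusters. It also applies to the multiclass SVM, which minimizes $\sum_{c\in[K]}\|w_c\|^2$ subject to $(w_{y_i}-w_c)^Tx_i\ge1$ for all $i$ and all $c\ne y_i$.

\begin{corollary}\label{cor:multi}
Let $2\le K=n^{o(1)}$. Suppose that class $k$ has $n/K$ samples from $\Nn(\eta_k,I)$, all independent, where the $\eta_k$ are orthogonal with common norm $\|\eta\|$. The event that all constraints of the multiclass SVM are active has a sharp threshold at
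\[
\frac{2(K-1)\,n\log n\,\big(p+n\|\eta\|^2/K\big)}{p^2}=1 .
\]
\end{corollary}

\section{Proofs outline}

Everything is derived from Theorem~\ref{thm:general} and its proof. We state the two main lemmas here, and give full proofs in the Appendix. From now on we set
\[
\eps=\sqrt{(K+\log n)/n},\qquad N=n-K .
\]
In all lemmas, $\eps$ is assumed to be below a small absolute constant.

\subsection{Reduction to a random projection}
Let $\bar z_k$ be the average of the $z_i$ over $I_k$, and put $a(c)=\sum_k\pi_kc_k\bar z_k=Z^TEc/n$. Let $H\in\R^{n\times N}$ have orthonormal columns with $H^TE=0$. Then $G=H^TZ$ has independent $\Nn(0,\Sigma)$ rows and is independent of the $\bar z_k$. Every $a\in\R^p$ has a unique decomposition
\begin{equation}\label{eq:decomp}
a=\kappa w_a+G^Tu_a,\qquad Gw_a=0 .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\hat r_k$ be the average of $n\kappa\alpha_i$ over $i\in I_k$, and let $\hat s=\sqrt n\,\|u_{a(\hat r)}\|$. Then
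\begin{equation}\label{eq:normal}
\ls=w_{a(\hat r)}\qquad\text{and}\qquad a(c)^Tw_{a(\hat r)}=\langle c,\ell\rangle_\pi\quad\text{for all }c\in\R^K .
\end{equation}
Moreover, let $\xi\sim\Nn(0,I_n)$ be independent of $Z$, with cluster averages $\bar\xi_k$. Then $n\kappa\alpha$ has the same law as the vector $\rho$ given by
\begin{equation}\label{eq:rho}
\rho_i=\hat r_k-\hat s\,\frac{\sqrt n}{\|H^T\xi\|}\,(\xi_i-\bar\xi_k),\qquad i\in I_k .
\end{equation}
\end{lemma}

\subsection{Estimating the projection}
\noindent\textbf{Challenge.} It remains to estimate $\hat r$ and $\hat s$. Three things make this delicate. The maximum of $n$ normals requires a relative accuracy of $o(1/\log n)$. The vector $a(\hat r)$ depends on $G$. Finally, $a^TRa$ can be arbitrarily larger than $\|a\|_*^2$, which is the scale of $n\|u_a\|^2$.

\smallskip\noindent\textbf{Our approach.} We view $(u_a,w_a)$ as a saddle point and apply Gordon's comparison theorem once from each side, uniformly over a subspace of vectors $a$. The large term $a^TRa$ cancels between the two bounds. To handle $D$ close to $1$ we also use a second value of $\kappa$. By \emph{level $\theta$} we mean that $\kappa$ is chosen so that $\tr\Delta=\theta n$, and that \eqref{eq:R} and \eqref{eq:decomp} use this $\kappa$. The default level is $1$. The vector $u_a$ does not depend on the level.

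\begin{lemma}\label{lem:proj}
Fix a subspace $\Ac\subset\R^p$ of dimension at most $2K$. Each of the following holds with probability at least $1-C/n$, simultaneously for all $a,a'\in\Ac$.
\begin{enumerate}
\item[(a)] At level $1$, if $D\le1/2$, then $|a'^Tw_a-a'^TRa|\le C\eps\|a\|_*\|a'\|_*$. Moreover, both $\sqrt n\|u_a\|$ and $\|\Sigma^{1/2}w_a\|$ equal $(1+O(\sqrt\eps))\|a\|_*/\sqrt{1-D}$.
\item[(b)] At level $1/2$, we have $\sqrt n\|u_a\|\ge\|a\|_*/4$.
\end{enumerate}
\end{lemma}

When $D\le1/2$, part (a) shows that $\rho_i/\nu$ is close to $T_k-\xi_i$, which leads to \eqref{eq:general}. When $D>1/2$, part (b) shows that $\Ec$ is unlikely, and the exponential in \eqref{eq:general} is small as well.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison to previous works}

\paragraph{Cao et al.\ \cite{cao} and Minsker et al.\ \cite{minsker}.} Cao et al.\ remove the logarithms from the first condition in \eqref{eq:wt}. The weakest earlier conditions that we know for the noiseless model are those of \cite[Theorem 4.1]{minsker}. With $k^*=\min\{k:L_k\ge C_1n\lambda_{k+1}\}$ for a constant $C_1$, they read
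\[
k^*\log^2n\lesssim n,\qquad n\log n\sum_{j>k^*}\lambda_j^2\lesssim L_{k^*}^2,\qquad (1+k^*)\,n^2\sigma^2\log n\lesssim L_{k^*}^2 .
\]
Since $\lambda_j\ge L_{k^*}/(C_1n)$ for $j\le k^*$, they imply $U\log n\lesssim1$. Theorem~\ref{thm:explicit}(a) replaces $\log^2n$ by $\log n$, removes the factor $1+k^*$, and discounts the signal along the spikes. It also shows that only a constant is left to gain, and Theorem~\ref{thm:main} determines the threshold exactly. Both earlier papers allow sub-Gaussian noise, whereas we need the Gaussian noise of \cite{wt}.

\paragraph{Hashimoto et al.\ \cite{hashimoto}.} Their analysis of noisy labels already reaches arbitrarily strong signals, under weak moment assumptions. It requires nearly orthogonal noise vectors, which for isotropic Gaussian noise means $p\gtrsim n^2/\gamma^2$. Corollary~\ref{cor:noise} lowers this to the optimal $2\frac{1-\gamma}{\gamma}n\log n$, and Theorem~\ref{thm:noise} also covers spectra for which near orthogonality fails.

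\paragraph{Ardeshir et al.\ \cite{ardeshir} and Wang et al.\ \cite{wmt}.} The converses in \cite{ardeshir} concern centered features. Their threshold $2n\log n$ is the case $\eta=0$, $\Sigma=I$ of Theorem~\ref{thm:explicit}(b). For isotropic multiclass mixtures, \cite{wmt} gives sufficient conditions of the order $p\gtrsim K^3n\log(Kn)$ and $p\gtrsim K^{3/2}n^{3/2}\|\eta\|$. In the setting of Corollary~\ref{cor:multi}, the true orders are $Kn\log n$ and $n\sqrt{\log n}\,\|\eta\|$.

\subsection{Origin of the techniques}
The quantities $\kappa$ and $D$ are standard in ridgeless regression, where deterministic equivalents of the kind in Lemma~\ref{lem:proj}(a) are known under conditions on the spectrum \cite{hastie,cheng,han}. Han and Xu \cite{han} obtain them from the Gaussian min-max theorem \cite{gordon,toh}. Koehler et al.\ \cite{koehler} used that theorem to prove inequalities that hold uniformly over interpolators. Tsigler et al.\ \cite{tsigler} identified the role of a regularized inverse covariance applied to $\eta$ in the risk of the LS solution for mixtures. The deletion argument for Theorem~\ref{thm:main}(c) builds on the leave-one-out criterion of \cite{hsu}. The simplex labels used for Corollary~\ref{cor:multi} are from \cite{wmt}.

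\section{Future work}
Theorem~\ref{thm:main} settles the interpolation question for the noiseless GMM. Theorem~\ref{thm:noise} is not informative when the number of flipped labels is positive but $O(\log^4n)$, and Theorem~\ref{thm:general} is not informative when some $r_k$ is nearly zero. Our symmetry argument needs Gaussian noise with a covariance common to all clusters. Non-Gaussian noise, unequal covariances and label flips that depend on the features would need another approach.

\begin{thebibliography}{99}\small
\bibitem{ardeshir} N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. NeurIPS, 2021.
\bibitem{cao} Y. Cao, Q. Gu, M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. NeurIPS, 2021.
\bibitem{cheng} C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.
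\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
\bibitem{han} Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.
\bibitem{hashimoto} I. Hashimoto, S. Volgushev, P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538.
\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.
\bibitem{hsu} D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. AISTATS, 2021.
\bibitem{koehler} F. Koehler, L. Zhou, D. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. NeurIPS, 2021.
\bibitem{lm} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
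\bibitem{minsker} S. Minsker, M. Ndaoud, Y. Shen. Classification in the high dimensional anisotropic mixture framework: a new take on robust interpolation. JMLR, 2025. Theorem numbering as in arXiv:2111.07041.
\bibitem{muthu} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? JMLR, 2021.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
\bibitem{toh} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
\bibitem{tsigler} A. Tsigler, L. Chamon, S. Frei, P. Bartlett. Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
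\bibitem{wmt} K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. arXiv:2106.10865.
\bibitem{wt} K. Wang, C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.
\end{thebibliography}

\appendix

\section{Key Technical Lemmas}
Besides Lemmas~\ref{lem:reduce} and~\ref{lem:proj}, we use the three lemmas below. All five are proved in Appendix~\ref{app:lemmas}. In the lemmas and in Appendix~\ref{app:general}, $O(\cdot)$ hides only absolute constants.

\begin{lemma}[Concentration]\label{lem:conc}
Work at a level $\theta\in(0,1]$ and fix a subspace $\Ac\subset\R^p$ of dimension at most $2K$. Let $\Xi$ be a standard Gaussian matrix with $p$ rows and at most $K$ columns, and let $b(c)=\Sigma^{1/2}\Xi c/\sqrt n$. With probability at least $1-C/n$, for all $a\in\Ac$ and all $c,c'$,
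\begin{gather}
|a^TRb(c)|\le C\eps\|a\|_*\|c\|,\qquad |b(c)^TRb(c')-\theta c^Tc'|\le C\eps\|c\|\|c'\|,\label{eq:c1}\\
\Big|\,\|a+b(c)\|_*-\sqrt{\|a\|_*^2+D\|c\|^2}\,\Big|\le C\eps\|c\|.\label{eq:c2}
\end{gather}
\end{lemma}

\begin{lemma}[Gordon's theorem with a parameter]\label{lem:gordon}
Let the matrix $W$ and the vectors $g,h$ have independent standard normal entries. Let $\mathcal P$ be a compact set of pairs $(a,x)$, let $\mathcal Y$ be compact, and let $\psi(a,x,y)$ be continuous. Then
\[
\Prob\Big(\min_{(a,x)\in\mathcal P}\max_{y\in\mathcal Y}\{y^TWx+\psi\}<0\Big)
\le2\,\Prob\Big(\min_{(a,x)\in\mathcal P}\max_{y\in\mathcal Y}\{\|x\|g^Ty+\|y\|h^Tx+\psi\}<0\Big).
\]
\end{lemma}

\begin{lemma}[The scalars]\label{lem:scalars}
Let $D\le1/2$ and $\hat q=\|\Sigma^{1/2}\ls\|$. With probability at least $1-C/n$,
\[
\|\hat r-r\|_\pi\le C\eps(\nu+\|r\|_\pi),\qquad |\hat s-\nu|+|\hat q-\nu|\le C\big(\sqrt\eps\,\nu+\eps\|r\|_\pi\big).
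\]
\end{lemma}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Let $\delta=\sqrt{(K+\log n)/n_*}$ and $n_0=\min_kn_k$. The bracket in \eqref{eq:general} equals $(\sqrt\eps+\delta\sqrt{\log n})\log n$. We may assume that it is below a small absolute constant, since otherwise the claim is trivial. Terms of order $1/n_0\le\delta^2$ can be absorbed in it. For $t\in\R^K$ put $\Lambda(t)=\sum_kn_kQ(t_k)$, and let $\Lambda=\Lambda(T_1,\dots,T_K)$.

By \eqref{eq:kkt} and Lemma~\ref{lem:reduce}, $\Prob(\Ec)=\Prob(\rho\ge0)$. Gaussian tail bounds show that with probability at least $1-C/n$,
\begin{equation}\label{eq:xi}
\max_i|\xi_i|\le2\sqrt{\log n},\qquad \max_k|\bar\xi_k|\le2\delta,\qquad \|H^T\xi\|=(1+O(\eps))\sqrt n .
\end{equation}

\subsection{The case $D\le1/2$}
By the definition of $n_*$, every $k$ satisfies $\eps/\sqrt{\pi_k}\le\delta$ and $\eps\|r\|_\pi/\sqrt{\pi_k}\le\delta|r_k|$. Hence Lemma~\ref{lem:scalars} gives, for every $k$,
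\[
\hat r_k/\nu=T_k+O\big(\delta(1+|T_k|)\big),\qquad \hat s/\nu=1+O\big(\sqrt\eps+\delta|T_k|\big).
\]
Insert these estimates and \eqref{eq:xi} into \eqref{eq:rho}, and bound $\delta|T_k||\xi_i|$ by $2\delta\sqrt{\log n}\,|T_k|$. For all $i\in I_k$ we obtain
\[
\big|\rho_i/\nu-(T_k-\xi_i)\big|\le\omega\big(1+|T_k|+|\xi_i|\big),\qquad \omega:=C\big(\sqrt\eps+\delta\sqrt{\log n}\big)\le\tfrac12 .
\]
The right side is at most $2\omega(1+|T_k|)+\frac12|T_k-\xi_i|$. So $\rho_i$ has the strict sign of $T_k-\xi_i$ whenever $|T_k-\xi_i|>4\omega(1+|T_k|)$. Let $T_k^\pm=T_k\pm4\omega(1+|T_k|)$ and $P(t)=\prod_k(1-Q(t_k))^{n_k}$. We have shown that
\begin{equation}\label{eq:sandwich}
P(T^-)-C/n\le\Prob(\Ec)\le P(T^+)+C/n .
\end{equation}

Next we claim that $0\le e^{-\Lambda(t)}-P(t)\le1/n_0$ for every $t$. The lower bound follows from $1-x\le e^{-x}$. If some $Q(t_k)>1/2$, then $e^{-\Lambda(t)}\le e^{-n_0/2}\le1/n_0$. Otherwise, the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ gives $P(t)\ge\exp(-\Lambda(t)-\Lambda(t)^2/n_0)$. The claim then follows from $x^2e^{-x}\le1$ for $x\ge0$.

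It remains to compare $\Lambda(T^\pm)$ with $\Lambda$. We use the standard bound $|(\log Q)'(x)|\le1+|x|$. If $|T_k|\le4\sqrt{\log n}$, it gives $Q(T_k^\pm)=Q(T_k)(1+O(\omega\log n))$. If $|T_k|>4\sqrt{\log n}$, then $T_k^\pm$ has the sign of $T_k$ and modulus at least $2\sqrt{\log n}$, so $|Q(T_k^\pm)-Q(T_k)|\le n^{-2}$. Therefore
\[
\Lambda(T^\pm)=\Lambda\,(1+O(\omega\log n))+O(1/n).
\]
For $|x|\le1/2$ and $\Lambda\ge0$ we have $|e^{-\Lambda(1+x)}-e^{-\Lambda}|\le|x|\Lambda e^{-\Lambda/2}\le|x|$. Thus $|P(T^\pm)-e^{-\Lambda}|\le C(\omega\log n+1/n_0)$. Together with \eqref{eq:sandwich}, this proves \eqref{eq:general}.

\subsection{The case $D>1/2$}
Here $\nu\ge\|r\|_\pi\ge\min_kr_k$. So some $T_k\le1$, and $e^{-\Lambda}\le e^{-n_0Q(1)}\le C/n_0$. We show that $\Prob(\Ec)\le C/n_0$ as well.

Use primes for quantities at level $1/2$, and put $d_j'=\lambda_j/(\lambda_j+\kappa')$. We claim that $D'\ge1/32$. If not, then
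\[
\sum_j\frac{\lambda_j}{\lambda_j+\kappa'/4}=\sum_j\frac{4d_j'}{1+3d_j'}\ge\sum_j4d_j'(1-3d_j')=2n-12nD'>n .
\]
This forces $\kappa>\kappa'/4$. Hence $\lambda_j/(\lambda_j+\kappa)\le4d_j'$ and $D\le16D'<1/2$, a contradiction.

Let $\Xi$ have columns $\sqrt{n_k}\,\Sigma^{-1/2}(\bar z_k-\mu_k)$. It is a standard Gaussian matrix, and in the notation of Lemma~\ref{lem:conc},
\begin{equation}\label{eq:ac}
a(c)=\mu(c)+b(\Pi^{1/2}c).
\end{equation}
Apply \eqref{eq:c2} at level $1/2$ to the span of the $\mu_k$. Conditionally on the $\bar z_k$, apply Lemma~\ref{lem:proj}(b) to their span. With probability at least $1-C/n$ we get
\[
\hat s\ge\tfrac14\big(\sqrt{D'}-C\eps\big)\|\hat r\|_\pi\ge\|\hat r\|_\pi/25 .
\]
By \eqref{eq:normal}, $\hat r\neq0$, so $\hat s>0$. Let $k$ be an index minimizing $\hat r_k$. It is independent of $\xi$, and $\hat r_k\le25\hat s$. On \eqref{eq:xi}, the event $\rho\ge0$ therefore forces $\xi_i\le27$ for all $i\in I_k$. Hence $\Prob(\Ec)\le(1-Q(27))^{n_0}+C/n\le C/n_0$. \qed

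\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:explicit}}
We will use the following consequence of $\log Q(x)\sim-x^2/2$. Let $V\ge D$ and $T=\sqrt{(1-D)/V}$. Then
\begin{equation}\label{eq:fact}
\begin{aligned}
\limsup2V\log n<1&\ \Longrightarrow\ nQ(T)\le n^{-\zeta}\text{ eventually, for some }\zeta>0,\\
\liminf2V\log n>1&\ \Longrightarrow\ nQ(T)\to\infty .
\end{aligned}
\end{equation}
Indeed, $D\le V\to0$ in the first case, and $T^2\le1/V$ in the second.

\subsection{Proof of Theorem \ref{thm:main}}
(a) For $K=1$ we have $r=1/(1+A)$, $\nu^2=r^2(B+D)/(1-D)$ and $n_*=n$. So $T_1=T$. The bound follows from Theorem~\ref{thm:general}, and the threshold from \eqref{eq:fact}.

(b) We may assume that $n$ is large. Then $D\le1/(1+T^2)\le1/2$ and $T_1^-\ge2\sqrt{\log n}$. By \eqref{eq:sandwich}, $\Prob(\Ec)\ge1-nQ(T_1^-)-C/n\ge1-C/n$.

(c) Here $T^2\sim2\log n$ and $B+D\to0$. We first find the probability that a fresh sample $z\sim\Nn(\eta,\Sigma)$ satisfies $z^T\ls>1$. Given the data, it equals $Q(\hat T)$ with $\hat T=(1-\eta^T\ls)/\hat q$. Put $b=\bar z_1-\eta$. By \eqref{eq:normal}, $\bar z_1^T\ls=1$ and $\ls=\hat r\,w_{\bar z_1}$. Apply Lemma~\ref{lem:conc} to the span of $\eta$, and Lemma~\ref{lem:proj}(a), conditionally on $\bar z_1$, to the span of $\eta$ and $b$. With probability $1-O(1/n)$,
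\[
1-\eta^T\ls=\hat r\,b^Tw_{\bar z_1}=\hat r\big(b^TR\eta+b^TRb+O(\eps)\big)=\hat r\,(1+O(\eps)).
\]
Lemma~\ref{lem:scalars} gives $\hat r=r(1+O(\eps))$ and $\hat q=\nu(1+O(\sqrt\eps))$. So $\hat T=T(1+O(\sqrt\eps))$, and with probability $1-o(1)$,
\begin{equation}\label{eq:fresh}
Q(\hat T)=(1+o(1))\,\Lambda_0/n .
\end{equation}

Now fix $j\ge0$ and delete $j$ samples, so that $\kappa$ increases to some $\tilde\kappa$. On $[\kappa,\tilde\kappa]$, the derivative of $\tr\Delta$ with respect to $\log\kappa$ is $-(\tr\Delta-\tr\Delta^2)\le-(n-j-nD)\le-n/2$. Hence $\tilde\kappa/\kappa=1+O(j/n)$, and $B$, $D$ and $T$ change by factors $1+O(j/n)$. Therefore part (a) and \eqref{eq:fresh} hold for the reduced sample, with the same $\Lambda_0$.

Let $J\subset[n]$ have $j$ elements. Suppose that the SVM trained without $J$ equals the LS solution trained without $J$, and that it gives margin greater than $1$ to every sample in $J$. Then it is also the SVM of the full sample, and $J$ is exactly the set of non-support vectors. The samples in $J$ are independent of the others. Summing over $J$, the number $M$ of non-support vectors satisfies
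\[
\Prob(M=j)\ge\binom nj\big(e^{-\Lambda_0}-o(1)\big)\Big(\frac{(1-o(1))\Lambda_0}{n}\Big)^j\longrightarrow e^{-\Lambda_0}\frac{\Lambda_0^j}{j!}.
\]
These limits sum to one over $j$, so each of them is the limit of $\Prob(M=j)$. \qed

\subsection{Proof of Theorem \ref{thm:explicit}}
We start from
\begin{equation}\label{eq:BD}
B+D=\sum_j\frac{\lambda_j\beta_j^2+\lambda_j^2/n}{(\lambda_j+\kappa)^2}.
\end{equation}
(a) Suppose $U<1$ and let $k$ attain the minimum. By Cauchy--Schwarz,
\[
L_k^2\le\sum_{j>k}\frac{\lambda_j}{\lambda_j+\kappa}\ \sum_{j>k}\lambda_j(\lambda_j+\kappa)\le UL_k^2+n\kappa L_k ,
\]
so $\kappa\ge(1-U)L_k/n$. Bound the denominators in \eqref{eq:BD} from below by $\lambda_j^2$ for $j\le k$ and by $\kappa^2$ for $j>k$. This gives $B+D\le U/(1-U)^2$. The first claim now follows from Theorem~\ref{thm:main}(a). The third follows from Theorem~\ref{thm:main}(b), since $U\log n\le1/6$ implies $T^2\ge5\log n$ for large $n$.

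Conversely, suppose $D<1/4$ and let $k$ be the number of eigenvalues above $\kappa$. Then $k\le4nD<n$. Also $n\le k+L_k/\kappa$, so $L_k/n\ge(1-4D)\kappa$. Using $(\lambda_j+\kappa)^2\le4\max\{\lambda_j,\kappa\}^2$ in \eqref{eq:BD} gives $U\le4(B+D)/(1-4D)^2$. Along any subsequence on which $2(B+D)\log n$ has a limit at most $1$, we thus have $D\to0$ and $\limsup U\log n\le2$. So $\liminf U\log n>2$ implies $\liminf2(B+D)\log n>1$, which proves the second claim.

(b) The equation for $\kappa$ gives $\kappa\le\|\lambda\|_1/n\le\lambda_1+\kappa$. If $n\lambda_1=o(\|\lambda\|_1)$, then $\lambda_j+\kappa=(1+o(1))\|\lambda\|_1/n$ uniformly in $j$. For $\Sigma=I$ this holds exactly. By \eqref{eq:BD}, $B+D\sim(n\|\lambda\|_2^2+n^2\sigma^2)/\|\lambda\|_1^2$, and Theorem~\ref{thm:main}(a) applies. \qed

\section{Proofs for Sections \ref{sec:noise} and \ref{sec:general}}

\subsection{Proof of Theorem \ref{thm:noise}}
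Condition on the flipped set. Then $\pi=(1-\gamma,\gamma)$, $\mu_1=-\mu_2=\eta$ and $\ell=(1,1)$. The equations for $r$ are $r_k+\mu_k^TR\mu(r)=1$. Their solution is
\[
r_1=\frac{1+2\gamma A}{1+A},\qquad r_2=\frac{1+2(1-\gamma)A}{1+A},
\]
for which
\[
\mu(r)=\frac{1-2\gamma}{1+A}\,\eta,\qquad \|r\|_\pi^2=\frac{1+4\gamma(1-\gamma)A(A+2)}{(1+A)^2}.
\]
Hence $T_1=T_+$ and $T_2=T_-$. Since $1\le r_2/r_1\le(1-\gamma)/\gamma$, we have
\begin{equation}\label{eq:rratio}
r_1\le\|r\|_\pi\le r_2,\qquad \frac{\|r\|_\pi^2}{r_1^2}\le1-\gamma+\frac{(1-\gamma)^2}{\gamma}=\frac{1-\gamma}{\gamma}.
\end{equation}
It follows that $n_*=m$, and Theorem~\ref{thm:general} gives the bound. The exponent $(n-m)Q(T_+)+mQ(T_-)$ lies between $nQ(T_+)/2$ and $nQ(T_+)$. Also $V_\gamma\ge D$ by \eqref{eq:rratio}. So \eqref{eq:fact} gives the threshold.

For independent flips, $m/n\to\gamma$ in probability. The numerator and denominator of $V_\gamma$ are polynomials in $A,B,D$ whose coefficients are positive and continuous in $\gamma\in(0,1/2)$. Thus $V_{m/n}/V_\gamma\to1$ in probability, uniformly in $A,B,D$, and the threshold is unchanged. \qed

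\subsection{Proof of Corollary \ref{cor:noise}}
(a) By \eqref{eq:iso}, the numerator of $V_\gamma$ factors as $D(1+A)(1+4\gamma(1-\gamma)A)$. So $V_\gamma=f(A)n/p$. Both $(1+A)/(1+2\gamma A)$ and $(1+4\gamma(1-\gamma)A)/(1+2\gamma A)$ are nondecreasing, because $\gamma\le1/2$.

(b) Let $d=\lambda_1/(\lambda_1+\kappa)$, so that $d\le n\lambda_1/\|\lambda\|_1$. Then $B\le dA$ and $D\le d$. Using $(1+2\gamma A)^2\ge8\gamma A$ and \eqref{eq:rratio}, we get $V_\gamma\le d/(8\gamma)+d/\gamma$. Hence $2V_\gamma\log n\le3/4$. \qed

\subsection{Proof of Corollary \ref{cor:multi}}
Let $X$ have rows $x_i^T$, and put $t_{ci}=\mathbf 1\{y_i=c\}-1/K$. Suppose all constraints are active at $(w_c)$. By the KKT conditions, $(w_c)$ is optimal if and only if $w_c=X^T\alpha_c$, where $\sum_c\alpha_{ci}=0$ for all $i$ and $\alpha_{ci}\le0$ for $c\ne y_i$. In that case $\sum_cw_c=0$, so the active constraints read $Xw_c=t_c$. Since $\sum_ct_c=0$, all constraints are active at the optimum if and only if the vectors $\alpha_c=(XX^T)^{-1}t_c$ satisfy $t_{ci}\alpha_{ci}\ge0$ for all $c$ and $i$.

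For a fixed $c$, this is the event \eqref{eq:kkt} for $z_i=\operatorname{sign}(t_{ci})x_i$, with $\ell_c=1-1/K$ and $\ell_k=1/K$ for $k\ne c$. With $A,B,D$ as in \eqref{eq:iso}, orthogonality gives $\Gamma=AI$. Therefore
\[
r=\frac{\ell}{1+A/K},\qquad \|\mu(r)\|_*^2=\frac BK\|r\|_\pi^2,\qquad \|\ell\|_\pi^2=\frac{K-1}{K^2}.
\]
Put $V=(K-1)(D+B/K)$ and $T=\sqrt{(1-D)/V}$. Then $T_k=T$ for $k\ne c$, $T_c\ge T$, and $n_*=n/(K(K-1))$. The error in \eqref{eq:general} is $n^{-1/4+o(1)}$, and $\sum_kn_kQ(T_k)$ lies between $nQ(T)/2$ and $nQ(T)$. Now apply \eqref{eq:fact}. A union bound over the $K=n^{o(1)}$ classes gives one direction, and a single class gives the other. \qed

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:reduce}}
Write $n\kappa\alpha=E\hat r-nHu$ with $u\in\R^N$. Multiplying by $Z^T/n$ gives $\kappa\ls=a(\hat r)-G^Tu$. The equation $Z\ls=E\ell$ gives $G\ls=0$ and $a(c)^T\ls=\langle c,\ell\rangle_\pi$. By uniqueness in \eqref{eq:decomp}, $\ls=w_{a(\hat r)}$ and $u=u_{a(\hat r)}$. This proves \eqref{eq:normal}, and shows that $\|nHu\|=\sqrt n\,\hat s$.

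Let $O$ be an orthogonal $n\times n$ matrix with $OE=E$. Then $OZ$ has the law of $Z$, and replacing $Z$ by $OZ$ replaces $\alpha$ by $O\alpha$. So $\alpha$ has the law of $O\alpha$, also when $O$ is Haar distributed on this group and independent of $Z$. Such an $O$ fixes $E\hat r$ and sends $nHu$ to a uniformly distributed vector of the same length in the range of $H$. Its direction can be realized as $HH^T\xi/\|H^T\xi\|$, and $(HH^T\xi)_i=\xi_i-\bar\xi_k$ for $i\in I_k$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}
Let $P_0$ be the orthogonal projection onto $\Sigma^{1/2}R\Ac+\Delta\Sigma^{1/2}R\Ac$, which has dimension at most $4K$. By the standard bound on the norm of a Gaussian matrix \cite[Theorem 4.4.5]{vershynin}, $\|P_0\Xi\|\le C\eps\sqrt n$ with probability at least $1-2/n$. Hence both
\[
a^TRb(c)=(\Sigma^{1/2}Ra)^T\Xi c/\sqrt n\qquad\text{and}\qquad a^TR\Sigma Rb(c)=(\Delta\Sigma^{1/2}Ra)^T\Xi c/\sqrt n
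\]
are $O(\eps\|a\|_*\|c\|)$.

Let $0\preceq M\preceq I$ and let $c$ be a unit vector. By \cite[Lemma 1]{lm} and $\tr M^2\le\tr M$, we have $|c^T\Xi^TM\Xi c-\tr M|\le2\sqrt{t\tr M}+2t$ with probability at least $1-2e^{-t}$. Take $t=3K+\log n$ and a union bound over a $1/4$-net of the sphere of size at most $9^K$. With probability at least $1-2/n$,
\[
\tfrac1n\big\|\Xi^TM\Xi-(\tr M)I\big\|\le C\big(\eps\sqrt{\tr M/n}+\eps^2\big).
\]
The choice $M=\Delta$ completes \eqref{eq:c1}.

For \eqref{eq:c2}, let $x=\|a+b(c)\|_*$, $x_0=\sqrt{\|a\|_*^2+D\|c\|^2}$ and $\zeta=\eps\|c\|$. The choice $M=\Delta^2$ and the bound on the cross term give $|x^2-x_0^2|\le C(\zeta x_0+\zeta^2)$. If $x_0>\zeta$, divide by $x+x_0$. Otherwise use $|x-x_0|^2\le|x^2-x_0^2|$. In both cases $|x-x_0|\le C\zeta$. \qed

\subsection{Proof of Lemma \ref{lem:gordon}}
Without the parameter $a$, and with ``$\le0$'' in the event on the right, this is \cite[Theorem 3(i)]{toh}. That statement needs no convexity. For $\zeta,t>0$, apply it with the minimization variable $(x,\zeta a)$, with $W$ and $h$ enlarged accordingly, and with $\psi+t$ in place of $\psi$. By compactness, both min-max values converge almost surely as $\zeta\downarrow0$. Let $\Phi$ and $\tilde\Phi$ be the two min-max values in the lemma. Fatou's lemma gives $\Prob(\Phi<-t)\le2\Prob(\tilde\Phi\le-t)\le2\Prob(\tilde\Phi<0)$. Now let $t\downarrow0$. \qed

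\subsection{Proof of Lemma \ref{lem:proj}}
Work at level $\theta\in\{1/2,1\}$. For $u\in\R^N$ and $w\in\R^p$, write $s=\sqrt n\|u\|$ and $q=\|\Sigma^{1/2}w\|$. Define
\[
\mathcal L_a(u,w)=2a^Tw-\kappa\|w\|^2-2u^TGw,\qquad \phi_a(t)=t-\sqrt{\|a\|_*^2+Dt^2}.
\]
By \eqref{eq:decomp}, $w_a$ maximizes $\mathcal L_a(u_a,\cdot)$, the function $\mathcal L_a(\cdot,w_a)$ is constant, and $a^Tw_a=\kappa\|w_a\|^2$. Therefore
\begin{equation}\label{eq:saddle}
\sup_w\mathcal L_a(u_a,w)=a^Tw_a=\inf_u\mathcal L_a(u,w_a).
\end{equation}
For an absolute constant $C_0$ to be chosen large, put
\begin{align*}
F_-(a,u)&=a^TRa-(1-\theta)s^2+\phi_a(s)^2-C_0\eps(\|a\|_*^2+s^2),\\
F_+(a,w)&=a^TRa-(1-\theta)q^2-\phi_a(q)^2+C_0\eps(\|a\|_*^2+q^2).
\end{align*}

\smallskip\noindent\textbf{Step 1: the auxiliary process.} Let $g\in\R^N$ and $h\in\R^p$ be independent standard Gaussian vectors, and let $a_t=a+t\Sigma^{1/2}h/\sqrt n$. Up to the signs of $g$ and $h$, the process that Lemma~\ref{lem:gordon} pairs with $\mathcal L_a$ is
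\begin{align*}
\tilde{\mathcal L}_a(u,w)&=2a^Tw-\kappa\|w\|^2+2\|u\|\,h^T\Sigma^{1/2}w-2q\,g^Tu\\
&=a_s^TRa_s-(w-Ra_s)^TR^{-1}(w-Ra_s)+q^2-2q\,g^Tu .
\end{align*}
Apply Lemma~\ref{lem:conc} with $\Xi=h$. With probability at least $1-C/n$, we have $\|g\|=(1+O(\eps))\sqrt n$ and, for all $a\in\Ac$ and $t\ge0$,
\[
a_t^TRa_t=a^TRa+\theta t^2+O\big(\eps(\|a\|_*^2+t^2)\big),\qquad
(t-\|a_t\|_*)^2=\phi_a(t)^2+O\big(\eps(\|a\|_*^2+t^2)\big).
\]
Work on this event. Given $(a,u)$, choose $w=Ra_s$. Then $q=\|a_s\|_*\le\|a\|_*+2s$ and $g^Tu\le(1+C\eps)s$. Hence
\[
\tilde{\mathcal L}_a(u,w)\ge a_s^TRa_s+(q-s)^2-s^2-C\eps qs\ge F_-(a,u).
\]
Given $(a,w)$, choose $u=qg/(\sqrt n\|g\|)$. Then $s=q$ and $g^Tu\ge(1-C\eps)q$. Since $R^{-1}\succeq\Sigma$, the triangle inequality gives $(w-Ra_q)^TR^{-1}(w-Ra_q)\ge(q-\|a_q\|_*)^2$. Hence
\[
\tilde{\mathcal L}_a(u,w)\le a_q^TRa_q-(q-\|a_q\|_*)^2-q^2+C\eps q^2\le F_+(a,w).
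\]

\smallskip\noindent\textbf{Step 2: comparison.} Write $G=W\Sigma^{1/2}$ and use $2\Sigma^{1/2}w$ as a variable. Apply Lemma~\ref{lem:gordon} to $\mathcal L_a-F_-$, minimizing over $(a,u)$ and maximizing over $w$. Apply it again to $F_+-\mathcal L_a$, minimizing over $(a,w)$ and maximizing over $u$. In each case restrict the minimization variables to a ball. The choices made in Step~1 then lie in a deterministic ball, which we take as $\mathcal Y$. The resulting failure probabilities are at most $C/n$ for every radius, so we may let the radius tend to infinity. Thus, with probability at least $1-C/n$, for all $a\in\Ac$,
\[
\sup_w\mathcal L_a(u,w)\ge F_-(a,u)\ \text{ for all }u,\qquad \inf_u\mathcal L_a(u,w)\le F_+(a,w)\ \text{ for all }w .
\]
By \eqref{eq:saddle},
\begin{equation}\label{eq:F}
F_-(a,u_a)\le a^Tw_a\le F_+(a,w_a).
\end{equation}
From now on $s$ and $q$ refer to $u_a$ and $w_a$. The outer inequality in \eqref{eq:F} reads
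\begin{equation}\label{eq:key}
\phi_a(s)^2+\phi_a(q)^2+(1-\theta)q^2\le(1-\theta)s^2+C_0\eps\big(2\|a\|_*^2+s^2+q^2\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: part (a).} Let $\theta=1$ and $D\le1/2$. The function $\phi_a$ vanishes at $t_a=\|a\|_*/\sqrt{1-D}$, and its slope on $[0,\infty)$ is at least $1-\sqrt D\ge1/4$. Put $y=(s-t_a)^2+(q-t_a)^2$. Then \eqref{eq:key} gives $y\le C\eps(t_a^2+y)$, so $y\le C\eps t_a^2$. This is the claim about $s$ and $q$. Inserting it into \eqref{eq:F} gives $|a^Tw_a-a^TRa|\le C\eps\|a\|_*^2$ on $\Ac$. The map $a\mapsto\kappa w_a$ is the orthogonal projection onto $\ker G$. So $a'^Tw_a-a'^TRa$ is a symmetric bilinear form, and polarization gives the remaining claim.

\smallskip\noindent\textbf{Step 4: part (b).} Let $\theta=1/2$ and $C_0\eps\le1/8$. Then \eqref{eq:key} gives $\phi_a(s)^2\le s^2+\|a\|_*^2/4$. Hence $\|a\|_*\le s+|\phi_a(s)|\le2s+\|a\|_*/2$, that is, $s\ge\|a\|_*/4$. \qed

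\subsection{Proof of Lemma \ref{lem:scalars}}
Recall \eqref{eq:ac}. Apply Lemma~\ref{lem:conc} to the span of the $\mu_k$. Conditionally on the $\bar z_k$, apply Lemma~\ref{lem:proj}(a) to the span of all the $\mu_k$ and $\bar z_k$. Define a norm and a bilinear form on $\R^K$ by
\[
\|c\|_\circ=\|\mu(c)\|_*+\|c\|_\pi,\qquad S(c,c')=\mu(c)^TR\mu(c')+\langle c,c'\rangle_\pi .
\]
Then $\|c\|_\circ^2\le2S(c,c)$. By the definition of $r$, $S(c,r)=\langle c,\ell\rangle_\pi$ for all $c$. The two lemmas give
\[
\|a(c)\|_*\le C\|c\|_\circ,\qquad \big|a(c)^Tw_{a(c')}-S(c,c')\big|\le C\eps\|c\|_\circ\|c'\|_\circ .
\]
Let $e=\hat r-r$. By \eqref{eq:normal},
\[
\tfrac12\|e\|_\circ^2\le S(e,\hat r)-S(e,r)=S(e,\hat r)-a(e)^Tw_{a(\hat r)}\le C\eps\|e\|_\circ\big(\|r\|_\circ+\|e\|_\circ\big).
\]
Hence $\|e\|_\circ\le C\eps\|r\|_\circ\le C\eps(\nu+\|r\|_\pi)$, which proves the first claim. By this bound and \eqref{eq:c2},
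\[
\|a(\hat r)\|_*=\|a(r)\|_*+O(\|e\|_\circ)=\sqrt{1-D}\,\nu+O\big(\eps(\nu+\|r\|_\pi)\big).
\]
By Lemma~\ref{lem:proj}(a), both $\hat s$ and $\hat q$ equal $(1+O(\sqrt\eps))\|a(\hat r)\|_*/\sqrt{1-D}$. The second claim follows. \qed

\end{document}
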